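# WEIGHT-INDEPENDENT ACCURACY FOR SPARSE PRIMAL-DUAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equations of a primal-dual interior method involve a Hessian $H$, a constraint Jacobian $J$ and a positive diagonal matrix $W$ whose elements may have any sizes. If $J$ has dependent rows, backward stability guarantees neither an accurate step nor the correct inertia. We give a sparse direct method whose errors do not grow with the spread of $W$. The matrix $H$ may be indefinite and $J$ may have any rank. For normalized data, let $\delta$ be the unit roundoff times a fixed polynomial in the problem size and the Dikin-Stewart-Todd condition measure of $J$. If $\delta<1$, the method counts the negative eigenvalues of $S=H+J^TW^{-1}J$ with an uncertainty of $\delta$ in their values. The primal step has a forward error bound proportional to $\delta(1+\|S^{-1}\|)$, provided this number is less than one. The work is proportional to the sum of the cubes of the front sizes in a given tree decomposition, which is the order of band or nested-dissection Cholesky factorization. The case $H=0$ gives a sparse direct method for weighted least squares that is stable in the sense of Vavasis.

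**Key words.** nonlinear optimization – primal-dual methods – inertia – sparse factorization – weighted least squares – rounding error analysis

## 1. Introduction

Primal-dual interior methods for nonlinear programming spend most of their time on systems of the form

$$K\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}g\\b\end{pmatrix},\qquad K=\begin{pmatrix}H&J^T\\J&-W\end{pmatrix},\tag{1.1}$$

where $H$ is symmetric of order $n$, $J$ is $m\times n$, and $W=\operatorname{diag}(w_1,\dots,w_m)$ is positive definite. For a nonconvex problem the inertia of $K$ is also needed, since it determines the inertia of the condensed matrix

$$S=H+J^TW^{-1}J.$$

The trust-region method of Gertz and Gill [11] obtains both from a general-purpose symmetric solver. It perturbs the equality constraints, so that $J$ may be rank deficient, and it appeals to earlier analyses for the harmlessness of the ill-conditioning caused by $W$. In finite precision these features conflict. Consider

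$$J=\begin{pmatrix}1&1\\1&1+\epsilon\end{pmatrix},\qquad W=wI,\qquad g=0,\qquad b=\begin{pmatrix}1\\-1\end{pmatrix}.\tag{1.2}$$

If $H=I$ and $\epsilon=0$, then $x=0$ for every $w$. For any $\epsilon\ne0$, however, $x_2\to-2/\epsilon$ as $w\to0$. If $H=-I$ and $\epsilon=0$, then $S$ has the eigenvalue $-1$, but for $\epsilon\neq0$ it is positive definite for small $w$. One rounding error can therefore ruin the step and hide a saddle point. Neither componentwise backward stability nor a fixed increase in precision prevents this for all $W$.

The exact solution nevertheless has a bound that is independent of $W$. It involves a condition measure $\chi$ of $J$, defined in Section 1.3. We show that a computed solution can have an error bound of the same kind without any sacrifice of sparsity. For normalized data, and a unit roundoff $u$ that is small compared with a fixed inverse power of $\chi$ and the problem size, the method has the following properties:

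- it finds the inertia correctly unless $S$ has an eigenvalue within a polynomial multiple of $u$ of zero;
- its error in $x$ is linear in $u$, and is affected by $W$ only through $\|S^{-1}\|$;
- it requires no convexity, rank condition or clustering of the $w_i$; and
- its work and storage are bounded in advance from the sparsity pattern.

The difficulty is that accuracy requires the rows of $J$ to be eliminated in the order of their weights, while sparsity requires an unrelated order. Section 2 constructs an elimination that respects both orders. Section 3 uses it to convert (1.1) into a sparse system from which the ill-conditioning due to $W$ has been removed. Any backward stable solver may be applied to that system. Section 4 carries out the construction in floating-point arithmetic, and Section 5 proves the main theorem and its consequences.

### *1.1. Related work*

Forsgren, Gill and Shinnerl [9] and M. H. Wright [20] explain why standard factorizations succeed near nondegenerate solutions. S. J. Wright [21] allows dependent gradients under strict complementarity, with the barrier parameter bounded below in terms of $u$. Cox and Higham [4] give row-wise backward error bounds for weighted least squares. Example (1.2) shows why such bounds do not give uniform forward accuracy.

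The uniform boundedness of weighted least-squares solutions is due to Dikin [6], Stewart [17] and Todd [18]. Vavasis [19] calls a method stable if its forward error has a bound independent of the weights, and gives such a method for $H=0$. Hough and Vavasis [15] give another and raise the question of exploiting sparsity. These are the closest earlier results, and both use dense factorizations. The iterative method of Bobrovnikova and Vavasis [2] exploits sparsity, but solves a system that grows with the number of layers of weights. Subtraction-free elimination [12] applies to Laplacian and similar matrices. Accurate singular values of graded matrices are treated by dense methods in [5]. We know of no earlier direct method with weight-independent accuracy and sparse Cholesky cost for general $J$, even when $H=0$. Sparse inertia computations without such an accuracy guarantee are considered in [7,16].

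Several ingredients are borrowed. Choosing a basis in order of weight and imposing the resulting zeros exactly is the idea of [19]. Deleting the rows that cannot be in the basis and contracting those that must be follows Eppstein's treatment of spanning trees [8]. The copying of variables is a form of matrix stretching [13], and the orthogonal compression of couplings is used in [3].

### *1.2. Notation*

All norms are two-norms, and $A^+$ is the pseudoinverse of $A$. For symmetric $A$, $\operatorname{In}(A)$ lists the numbers of positive, negative and zero eigenvalues, and $n_-(A)$ is the number of negative eigenvalues. The $i$th row of $J$ is $a_i^T$. For an index set $\mathcal I$, the matrix $J_{\mathcal I}$ consists of the rows in $\mathcal I$, and $V(\mathcal I)$ is their span.

We use the standard model of floating-point arithmetic, ignoring overflow and underflow. We take as known the normwise backward stability of Householder and Givens transformations, Cholesky factorization and triangular solves [14], and of the dense symmetric eigendecomposition. The constants in these results are polynomial in the order. As is customary, a dense symmetric eigendecomposition of order $k$ is counted as $O(k^3)$ operations.

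### *1.3. The condition measure*

Scaling $a_i$ and $b_i$ by $\gamma$, and $w_i$ by $\gamma^2$, does not change $x$. Nor does replacing $(H,W,g)$ by $(H/h,hW,g/h)$, which divides $S$ by $h$. We therefore call the data *normalized* if

$$\|H\|\le1\quad\text{and}\quad\|a_i\|\le1\ \text{ for all } i.$$

Row $i$ is *stiff* if $w_i<1$. Define $\chi$ to be the least number $\ge1$ such that

$$\|J_{\mathcal I}^+\|\le\chi\quad\text{for every linearly independent set }\mathcal I\text{ of stiff rows.}$$

Then $\chi\le\chi(J)$, where $\chi(J)$ is defined in the same way using all rows and does not depend on $W$. If the stiff rows are independent, $\chi$ is determined by their least singular value. For a totally unimodular matrix divided by $\sqrt n$, such as a scaled network matrix, $\chi(J)\le n^{3/2}$.

A row that is not stiff can be eliminated by adding $a_ia_i^T/w_i$ to $H$ and $a_ib_i/w_i$ to $g$. Afterwards $y_i=(a_i^Tx-b_i)/w_i$. These operations involve only bounded coefficients and leave $S$ unchanged. *In Sections 2–4 we assume that this has been done, so that $m$ counts the stiff rows, and that*

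$$w_1\le w_2\le\dots\le w_m<1.$$

No global sort is needed, because weights are compared only within a front.

**Lemma 1.1.** *Suppose that all rows are stiff, and let $\mathcal I$ be any set of rows.*

(a) *$\|J_{\mathcal I}^+\|\le\chi$, and the distance from any $a_j$ to $V(\mathcal I)$ is zero or at least $1/\chi$.*

(b) *The function $\|W^{-1/2}(Jx-b)\|$ has a minimizer with $\|x\|\le\chi\|b\|$.*

*Proof.* Choose a basis $\mathcal I'\subseteq\mathcal I$ of $V(\mathcal I)$. Then $J_{\mathcal I}^TJ_{\mathcal I}\succeq J_{\mathcal I'}^TJ_{\mathcal I'}$, and the two matrices have the same range. This gives the first bound in (a). The second follows by applying the definition of $\chi$ to $\mathcal I'\cup\{j\}$.

For (b), restrict $x$ to the row space of $J$. By Cramer's rule and the Cauchy-Binet formula, the minimizer is a convex combination of the vectors $J_{\mathcal I}^+b_{\mathcal I}$, where $\mathcal I$ ranges over the row bases [1,6]. □

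### *1.4. The sparsity structure*

Sparsity is described by a tree decomposition. This is a rooted tree in which every node has at most two children and carries a nonempty set $\mathcal X_t$ of variables. The nodes containing any one variable form a nonempty connected subtree. Each row of $J$ is assigned to a node that contains its support, and $\mathcal O_t$ denotes the rows assigned to $t$. Each nonzero pair $h_{ij},h_{ji}$ is assigned to a node containing $i$ and $j$, which gives $H=\sum_tH_t$. Put

$$k_t=|\mathcal X_t|+|\mathcal O_t|,\qquad N=\sum_tk_t,\qquad F=\sum_tk_t^3,$$

and assume $N\ge2$. A decomposition with all $|\mathcal X_t|\le k$ can be arranged so that $F=O((n+m)k^2)$. For local stencils on regular grids, with $m=O(n)$ and boundedly many rows per grid point, nested dissection [10] gives $F=O(n^{3/2})$ in two dimensions and $F=O(n^2)$ in three.

The nodes are numbered $1,\dots,\tau$ in postorder. If $p$ is the parent of $t$, the *separator* of $t$ is $\mathcal Z_t=\mathcal X_t\cap\mathcal X_p$. The separator of the root is empty. The rows assigned to the subtree of $t$ form the set $\mathcal R_t$, and the other rows form $\bar{\mathcal R}_t$.

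We write $\alpha\lesssim\beta$ if $\alpha\le(N\chi)^c\beta$ for an absolute constant $c$. Sections 2–4 use only $\|H\|\lesssim1$, which remains true after the nonstiff rows are eliminated.

## 2. Elimination in the order of the weights

For each node define

$$\begin{aligned}\mathcal B_t&=\{\,j\in\mathcal R_t:\ a_j\notin V(\{l\in\mathcal R_t:l<j\})\,\},\\ \mathcal C_t&=\{\,j\in\mathcal R_t:\ a_j\notin V(\{l\in\mathcal R_t:l<j\}\cup\bar{\mathcal R}_t)\,\},\\ \mathcal U_t&=\mathcal B_t\setminus\mathcal C_t.\end{aligned}$$

The rows in $\mathcal B_t$ form a basis of $V(\mathcal R_t)$. Those in $\mathcal C_t\subseteq\mathcal B_t$ form a basis modulo $V(\bar{\mathcal R}_t)$. At the root the two sets coincide. We call this common set $\mathcal B$, and its complement $\mathcal D$.

For a child $c$ of $t$, the definitions give

$$\mathcal B_t\cap\mathcal R_c\subseteq\mathcal B_c\quad\text{and}\quad\mathcal C_c\subseteq\mathcal C_t.\tag{2.1}$$

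Thus the rows in $\mathcal C_t$ are certain to lie in $\mathcal B$, those in $\mathcal R_t\setminus\mathcal B_t$ are certain not to, and those in $\mathcal U_t$ are undecided. With unions taken over the children of $t$, put

$$\mathcal P_t=\mathcal O_t\cup\bigcup_c\mathcal U_c,\qquad\mathcal C_t'=\bigcup_c\mathcal C_c.$$

A row belongs to the *pending* set $\mathcal P_t$ for the nodes on a path that starts where the row is assigned and ends where it is decided. By (2.1),

$$\mathcal B_t=\mathcal C'_t\cup(\mathcal P_t\cap\mathcal B_t),\qquad\mathcal C_t=\mathcal C'_t\cup(\mathcal P_t\cap\mathcal C_t).\tag{2.2}$$

**Lemma 2.1.** *It holds that $|\mathcal U_t|\le|\mathcal Z_t|$ and $|\mathcal P_t|\le2k_t$. For $j\in\mathcal P_t$:*

(a) *$j\notin\mathcal B_t$ if and only if $a_j\in V(\mathcal C_t'\cup\{l\in\mathcal P_t\cap\mathcal B_t:l<j\})$;*

(b) *$j\notin\mathcal C_t$ if and only if $a_j\in V(\bar{\mathcal R}_t\cup\mathcal C_t'\cup\{l\in\mathcal P_t\cap\mathcal C_t:l<j\})$.*

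*Proof.* The difference $|\mathcal B_t|-|\mathcal C_t|$ is the dimension of $V(\mathcal R_t)\cap V(\bar{\mathcal R}_t)$. Every vector in this space is supported on $\mathcal Z_t$, which gives the size bounds.

If $j\notin\mathcal B_t$, then $a_j$ is spanned by the earlier rows of $\mathcal B_t$, and by (2.2) these belong to the set in (a). If $j\in\mathcal B_t$, that set is contained in $\mathcal B_t\setminus\{j\}$ and cannot span $a_j$. The same argument modulo $V(\bar{\mathcal R}_t)$ proves (b). □

The lemma allows all of $\mathcal C'_t$ to be used in each test, whatever the weights of its rows. The decided rows can therefore be summarized by one small matrix.

Define coefficients $\alpha^t_{jl}$ by the unique expansions

$$\begin{aligned}a_j-\sum_{l\in\mathcal B_t}\alpha^t_{jl}a_l&=0&&\text{for } j\in\mathcal P_t\setminus\mathcal B_t,\\ a_j-\sum_{l\in\mathcal C_t}\alpha^t_{jl}a_l&\in V(\bar{\mathcal R}_t)&&\text{for } j\in\mathcal U_t,\end{aligned}\tag{2.3}$$

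with all other coefficients zero. Then $\alpha^t_{jl}=0$ for $l\ge j$. The coefficient vector $\alpha^t_j$ is part of an expansion of $a_j$ in independent rows, so $\|\alpha^t_j\|\le\chi$. Retaining only the pending columns, define

$$L_t=I-\sum_{j\in\mathcal P_t\setminus\mathcal C_t}\ \sum_{l\in\mathcal P_t}\alpha^t_{jl}e_je_l^T,\qquad\Pi_t=L_t\cdots L_1,\qquad L=\Pi_\tau.$$

Each $L_t$ is unit lower triangular and differs from $I$ in a principal submatrix of order at most $2k_t$. The next lemma shows that the product restores the omitted coefficients.

**Lemma 2.2.** *For $j\in\mathcal P_t\setminus\mathcal C_t$, row $j$ of $\Pi_t$ is $(e_j-\alpha_j^t)^T$. In particular, the rows of $LJ$ indexed by $\mathcal D$ are zero.*

*Proof.* We use induction on $t$. For $l\in\mathcal P_t$, row $l$ of $\Pi_{t-1}$ is $e_l^T$ if $l\in\mathcal O_t$, and $(e_l-\alpha^c_l)^T$ if $l\in\mathcal U_c$. Let $p_l^T$ be the product of this row with $J$. For every child $c$ and every $l\in\mathcal P_t$ we have $p_l\in V(\bar{\mathcal R}_c)$. This follows from (2.3) if $l\in\mathcal U_c$. Otherwise $p_l$ is a combination of rows outside $\mathcal R_c$.

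Let $d^T$ be row $j$ of $\Pi_t$ minus $(e_j-\alpha^t_j)^T$. The two rows agree on $\mathcal P_t$, so $d$ is supported on $\mathcal C'_t$. Moreover,

$$J^Td=p_j-\sum_{l\in\mathcal P_t}\alpha^t_{jl}p_l-J^T(e_j-\alpha^t_j).$$

The last term lies in $V(\bar{\mathcal R}_t)$, so $J^Td\in V(\bar{\mathcal R}_c)$ for each child $c$. The rows in $\mathcal C_c$ are independent modulo this space, and the other rows of $\mathcal C_t'$ lie in it. Hence $d$ vanishes on each $\mathcal C_c$, and $d=0$.

A row in $\mathcal D$ belongs to $\mathcal P_t\setminus\mathcal B_t$ at the node where it is decided, and is not changed afterwards. The last assertion now follows from (2.3). □

**Lemma 2.3.** *Every product $L_{t'}L_{t'-1}\cdots L_t$, and its inverse, has norm $\lesssim1$.*

*Proof.* It suffices to bound $\Pi_t$ and $\Pi_t^{-1}$. By Lemma 2.2, every row of $\Pi_t$ has norm at most $1+\chi$.

Consider the rows of $\Pi_tJ$ indexed by $\mathcal R_t$. Those outside $\mathcal B_t$ are zero, and those in $\mathcal C_t$ lie in $V(\mathcal C_t)$. Row $l\in\mathcal U_t$ equals $a_l$ modulo $V(\mathcal C_t)$. The matrix $\Pi_t$ does not couple $\mathcal R_t$ with its complement. It follows from $J=\Pi_t^{-1}(\Pi_tJ)$ that, for $j\in\mathcal R_t$ and $l\in\mathcal U_t$, the element $(\Pi_t^{-1})_{jl}$ is the coefficient of $a_l$ when $a_j$ is expanded in the basis $\mathcal B_t$. The columns of $\Pi_t^{-1}$ indexed by $\mathcal U_t$ thus have elements of magnitude at most $\chi$.

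In forming $\Pi_t^{-1}=\Pi_{t-1}^{-1}L_t^{-1}$, only the columns in $\mathcal P_t$ are combined or changed. Beforehand, each is a unit vector or is indexed by some $\mathcal U_c$, so its elements are bounded by $\chi$. By (2.3), $(I-L_t)^3=0$, which gives $\|L_t^{-1}\|\lesssim1$. Every column ever produced therefore has norm $\lesssim1$. □

For $0\le s\le1$, write $X^{[s]}=W^{-s}XW^s$. If $X$ is lower triangular, then

$$|X^{[s]}_{jl}|=(w_l/w_j)^s|X_{jl}|\le|X_{jl}|.\tag{2.4}$$

Hence Lemma 2.3 holds also for the scaled factors $L_t^{[s]}$. Inequality (2.4) shows as well that the scaling cannot magnify an error in $L_t$, as long as the error is lower triangular.

## 3. An equivalent well-conditioned system

### *3.1. Removal of the ill-conditioning*

Let $Y_s$ consist of the rows of $L^{[s]}$ indexed by $\mathcal D$, and let $E$ consist of the columns of $I$ indexed by $\mathcal B$. By Lemma 2.2 and a dimension count, the null space of $Y_0$ is the range of $J$. In (1.1), substitute

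$$y=E\eta+Y_0^TW_{\mathcal D}^{s-1}\zeta,\tag{3.1}$$

and multiply the second block of equations by $E^T$ and by $W_{\mathcal D}^{-s}Y_0$. Both transformations are nonsingular because $L$ is unit triangular. The result is $K_s(x,\eta,\zeta)=r_s$, where

$$K_s=\begin{pmatrix}H&J_{\mathcal B}^T&0\\J_{\mathcal B}&-W_{\mathcal B}&-E^TW^sY_{1-s}^T\\0&-Y_sW^{1-s}E&-Y_sY_{1-s}^T\end{pmatrix},\qquad r_s=\begin{pmatrix}g\\b_{\mathcal B}\\W_{\mathcal D}^{-s}Y_0b\end{pmatrix}.\tag{3.2}$$

We use $s=0$ for $x$, $s=1$ for $y$, and $s=\frac12$ for the inertia. The matrix $K_{1/2}$ is congruent to $K$, so that $\operatorname{In}(K_{1/2})=\operatorname{In}(S)+(0,m,0)$. When $S$ is nonsingular, put

$$\kappa=1+\|S^{-1}\|.$$

**Lemma 3.1.** *Let $s\in\{0,\frac12,1\}$ and let $S$ be nonsingular. If $K_s(x,\eta,\zeta)=r$, then $\|x\|\lesssim\kappa\|r\|$ and $\|(\eta,\zeta)\|\lesssim\|x\|+\|r\|$.*

*Proof.* All blocks of $K_s$ have norm $\lesssim1$. We first show that the same holds for the inverse of $G_s=Y_sY_{1-s}^T$. For $s=\frac12$ this follows from the bound on $(L^{[1/2]})^{-1}$.

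For $s=0$, suppose that $G_0\zeta=d$. Since $\|L^{-1}\|\lesssim1$, there is a vector $\bar b$ with $Y_0\bar b=d$ and $\|\bar b\|\lesssim\|d\|$. The vector $v=Y_1^T\zeta=WY_0^TW_{\mathcal D}^{-1}\zeta$ satisfies

$$J^TW^{-1}v=0\quad\text{and}\quad Y_0(\bar b-v)=0.$$

Thus $\bar b-v$ is in the range of $J$, and $v$ is the weighted least-squares residual of $\bar b$. Lemma 1.1(b) gives $\|v\|\lesssim\|d\|$. The bound on $(L^{[1]})^{-1}$ then gives $\|\zeta\|\lesssim\|d\|$. The case $s=1$ follows from $G_1=G_0^T$.

Write $r=(r^{(1)},r^{(2)},r^{(3)})$. Eliminating $\zeta$ leaves

$$Hx+J_{\mathcal B}^T\eta=r^{(1)},\qquad J_{\mathcal B}x-\widehat W\eta=\hat r,\qquad\|\hat r\|\lesssim\|r\|.$$

The matrix $\widehat W$ does not depend on $s$. It is a Schur complement of a matrix congruent to $W$, and so is positive definite. Our transformations do not change the Schur complement on $x$, so $H+J_{\mathcal B}^T\widehat W^{-1}J_{\mathcal B}=S$. With $x_0=J_{\mathcal B}^+\hat r$, it follows that

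$$x=x_0+S^{-1}(r^{(1)}-Hx_0),$$

which proves the first bound. The equation $J_{\mathcal B}^T\eta=r^{(1)}-Hx$ bounds $\eta$, and the third block equation then bounds $\zeta$. □

### *3.2. Restoration of sparsity*

The matrix $Y_s$ may be dense and is never formed. The product $Y_s^T\zeta$ is obtained by extending $\zeta$ with zeros and applying the matrices $(L_t^{[s]})^T$ for $t=\tau,\dots,1$. We treat the intermediate values as unknowns.

Node $t$ receives the unknowns $\xi_t=(x_t,\eta_t,\pi_t)$, indexed by $\mathcal X_t$, $\mathcal O_t\cap\mathcal B$ and $\mathcal P_t\setminus\mathcal C_t$ respectively. These vectors are extended with zeros where necessary. For each node $t$ with parent $p$, impose

$$x_t=x_p\ \text{ on }\mathcal Z_t,\qquad\pi_t=(L_p^{[s]})^T\pi_p\ \text{ on }\mathcal U_t.\tag{3.3}$$

Write these equations as $\Gamma_s\xi=0$, and let $q$ be their number. Each defines a different unknown in terms of unknowns at the parent. The remaining *free* unknowns correspond exactly to the components of $(x,\eta,\zeta)$.

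Let $\varphi_{t,s}(\xi_t)$ be the restriction of $W^s\eta_t+(L_t^{[s]})^T\pi_t$ to $\mathcal O_t$. If $\Gamma_s\xi=0$, these vectors together make up $W^sE\eta+Y_s^T\zeta$. With $J_t=J_{\mathcal O_t\cap\mathcal B}$, define a block-diagonal matrix $M_s$ by

$$\bar\xi^{\,T}M_s\xi=\sum_t\Big(\bar x_t^TH_tx_t+\bar x_t^TJ_t^T\eta_t+\bar\eta_t^TJ_tx_t-\varphi_{t,s}(\bar\xi_t)^T\varphi_{t,1-s}(\xi_t)\Big),$$

and put

$$A_s=\begin{pmatrix}M_s&\Gamma_s^T\\\Gamma_{1-s}&0\end{pmatrix}.\tag{3.4}$$

Group $\xi_t$ with the multipliers of (3.3). Then $A_s$ has one diagonal block of order at most $5k_t$ for each node, and nonzero off-diagonal blocks only between parents and children. We call such a matrix a *tree matrix*.

**Theorem 3.1.** *Let $s\in\{0,\frac12,1\}$. Then $\|A_s\|\lesssim1$, the matrix $A_{1/2}$ is symmetric, and*

$$\operatorname{In}(A_{1/2})=\operatorname{In}(S)+(q,q+m,0).$$

*If $S$ is nonsingular, then $\|A_s^{-1}\|\lesssim\kappa$. In that case, place a vector $r$ in the positions of the free unknowns and zeros elsewhere. The solution of the resulting system with $A_s$ has free part $K_s^{-1}r$ and norm $\lesssim\|K_s^{-1}r\|$.*

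*Proof.* The bound on $\|A_s\|$ follows from (2.4). Let $\Psi_s$ map $\xi$ to its free part followed by $\Gamma_s\xi$. Up to ordering, $\Psi_s$ is unit triangular. A unit residual in one of the equations (3.3) travels down the tree either by copying or by the application of consecutive factors $(L_t^{[s]})^T$. The same is true of a unit value of a free unknown. Lemma 2.3 and (2.4) therefore give $\|\Psi_s^{-1}\|\lesssim1$.

Comparison of the definition of $M_s$ with (3.2) shows that

$$\begin{pmatrix}\Psi_s^{-T}&0\\0&I\end{pmatrix}A_s\begin{pmatrix}\Psi_{1-s}^{-1}&0\\0&I\end{pmatrix}=\begin{pmatrix}K_s&X_{12}&0\\X_{21}&X_{22}&I\\0&I&0\end{pmatrix},\qquad\|X_{ij}\|\lesssim1.$$

A system with this matrix is solved by using the third, first and second block equations in turn. Together with Lemma 3.1, this proves the assertions about the inverse and the solution. For $s=\frac12$ the transformation is a congruence. The trailing two-by-two block matrix has inertia $(q,q,0)$, and its Schur complement is $K_{1/2}$. □

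## 4. The algorithm

Throughout this section we assume that $u\le(N\chi)^{-c}$ for a sufficiently large absolute constant $c$.

If each $L_t$ were computed from the factors before it, the error bound would be multiplied by a power of $\chi$ at every level of the tree. We avoid this by obtaining every coefficient from a backward stable solution of a regularized problem in the *original* rows.

### *4.1. A test for dependence*

Let $\rho=N^{c_1}u$, where the absolute constant $c_1$ is fixed in the proof of Lemma 4.2. In the next lemma, vectors may be restricted to any set of variables containing the supports of the rows involved.

**Lemma 4.1.** *Suppose that $(J_{\mathcal I}^TJ_{\mathcal I}+R)z=\tilde a$, where $R$ is symmetric, $\frac12\rho I\preceq R\preceq2N\rho I$, and $\|\tilde a-a_j\|\le\rho$.*

(a) *If $a_j\notin V(\mathcal I)$, then $\tilde a^Tz\ge1/(8N\chi^2\rho)$.*

(b) *If $a_j\in V(\mathcal I)$, then $\|z\|\lesssim1$ and $\|J_{\mathcal I}z-(J_{\mathcal I}^T)^+a_j\|\lesssim u$.*

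*Proof.* Put $M=J_{\mathcal I}^TJ_{\mathcal I}+R$. In case (a), Lemma 1.1 gives a unit vector $v$ with $J_{\mathcal I}v=0$ and $v^Ta_j\ge1/\chi$. By the Cauchy-Schwarz inequality,

$$\tilde a^TM^{-1}\tilde a\ge\frac{(v^T\tilde a)^2}{v^TMv}\ge\frac1{8N\chi^2\rho}.$$

In case (b), put $z_0=(J_{\mathcal I}^TJ_{\mathcal I})^+a_j$, so that $\|z_0\|\le\chi^2$. Since $M(z-z_0)=\tilde a-a_j-Rz_0$ and $\|M^{-1}\|\le2/\rho$, we have $\|z-z_0\|\le2+4N\chi^2$. It follows that

$$\|J_{\mathcal I}^TJ_{\mathcal I}z-a_j\|=\|\tilde a-a_j-Rz\|\lesssim u.$$

Multiplication by $(J_{\mathcal I}^T)^+$ completes the proof. □

Comparing $\tilde a^Tz$ with $\rho^{-1/2}$ therefore distinguishes the two cases, with no knowledge of $\chi$.

### *4.2. Computing the factors*

Let $I_t$ be the identity on the variables $\mathcal X_t$. Let $\Omega_t$ be the Schur complement on $\mathcal Z_t$ of

$$\sum_{t'}\big(J_{\mathcal O_{t'}}^TJ_{\mathcal O_{t'}}+\rho I_{t'}\big),$$

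where $t'$ ranges over the nodes outside the subtree of $t$, and only the variables of those nodes are included. All the $\Omega_t$ are found in $O(F)$ operations by two passes of block Cholesky elimination. An upward pass forms the corresponding Schur complements for the subtrees. A downward pass obtains $\Omega_t$ from $\Omega_p$, the term of the parent $p$, and the subtree complement of the sibling of $t$.

In the algorithm below, node $t$ passes to its parent a matrix $\Sigma_t$ and the rows in $\mathcal U_t$. Both are expressed in the coordinates $\mathcal Z_t$ and at most $|\mathcal U_t|$ further coordinates.

To *scan* a set of rows with a matrix $M$ means to take its indices $j$ in increasing order and solve $Mz=a_j$ for each. If $a_j^Tz>\rho^{-1/2}$, row $j$ is *accepted* and $M\leftarrow M+a_ja_j^T$. Otherwise we set $\hat\alpha^t_{jl}=a_l^Tz$ for the rows $l$ already accepted in this scan, and $\hat\alpha^t_{jl}=0$ for all other $l$.

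**Algorithm 4.1. Ordered Elimination.**

Compute the matrices $\Omega_t$;

**for** $t=1,\dots,\tau$ **do**

1. $\Sigma\leftarrow\rho I_t+\sum_c\Sigma_c$, summed over the children of $t$;
2. Scan $\mathcal P_t$ with $\Sigma$; the accepted rows form $\mathcal P_t\cap\mathcal B_t$;
3. Scan $\mathcal P_t\cap\mathcal B_t$ with $\Sigma+\Omega_t$; the accepted rows form $\mathcal P_t\cap\mathcal C_t$, and the others form $\mathcal U_t$;
4. Add $a_la_l^T$ to $\Sigma$ for each $l\in\mathcal P_t\cap\mathcal C_t$;
5. Apply Householder transformations to the coordinates outside $\mathcal Z_t$, so that the rows in $\mathcal U_t$ involve at most $|\mathcal U_t|$ of them;
6. Eliminate the other coordinates outside $\mathcal Z_t$ from $\Sigma$, giving $\Sigma_t$;

**end**

**Lemma 4.2.** *Algorithm 4.1 takes $O(F)$ operations and determines all the index sets correctly. The computed factors $\widehat L_t$ are exactly lower triangular, and $\|\widehat L_t-L_t\|\lesssim u$.*

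*Proof.* Suppose that all earlier decisions are correct. In exact arithmetic, $\Sigma_t$ is a Schur complement of

$$J_{\mathcal C_t}^TJ_{\mathcal C_t}+\rho\sum_{t'\text{ in the subtree of }t}I_{t'},$$

after an orthogonal change of the subtree's variables outside $\mathcal Z_t$. The undecided rows vanish on all eliminated coordinates. Each solve in a scan therefore gives the uneliminated components of the solution of

$$(J_{\mathcal I}^TJ_{\mathcal I}+R_0)z=a_j,\qquad\rho I\preceq R_0\preceq N\rho I.$$

Here $\mathcal I$ is the set in Lemma 2.1(a) for step 2, and the set in Lemma 2.1(b) for step 3. These components suffice to form $a_l^Tz$ for every pending row.

In a scan we maintain a Cholesky factor of $M$ by plane rotations. Every operation leading to a test is then an assembly, an orthogonal transformation, a Cholesky step or a triangular solve. Taking a Schur complement does not increase the norm of a positive-definite matrix, so every matrix involved has norm $O(N)$. An error in a Schur complement is equivalent to the same error in the trailing block of the matrix from which it came. Orthogonal transformations preserve the norm of that error. Consequently, the backward errors *add*. The error from the triangular solves may be taken to be symmetric, because any $\Delta z$ equals $\Delta'z$ for a multiple $\Delta'$ of a reflection with $\|\Delta'\|\le\|\Delta\|$.

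The total perturbations of the matrix and of the pending rows are thus bounded by $u$ times a polynomial in $N$ alone. Choose $c_1$ so that this bound is at most $\frac12\rho$, and so that $\frac12\rho$ exceeds the threshold at which Cholesky factorization can fail. By induction over the operations, all the matrices remain positive definite. Lemma 4.1 now applies, and the current decision is correct.

For a rejected row, $(J_{\mathcal I}^T)^+a_j$ gives an expansion of $a_j$ in the rows $\mathcal I$. By the uniqueness in (2.3), its components on the accepted pending rows are the $\alpha^t_{jl}$. Lemma 4.1(b) gives the error bound. Only coefficients with $l<j$ are ever assigned nonzero values.

The matrices at node $t$ have order at most $3k_t$, and each of the $O(k_t)$ tests and updates costs $O(k_t^2)$. □

By (2.4), the matrices $A_s$ formed from the computed factors have errors $\lesssim u$. The weights enter only through powers of numbers $w_i$ and $w_l/w_j$ that do not exceed one. Lemma 2.3 and a telescoping sum also show that $Lb$ is computed with error $\lesssim u\|b\|$.

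### *4.3. Factorizing a tree matrix*

At this point any backward stable solver gives the desired accuracy. The following lemma serves only to guarantee the cost.

**Lemma 4.3.** *Let $A$ be a tree matrix. For an absolute constant $c$, each of the following can be done in $O(F)$ operations, with a backward error $\|\Delta\|\le N^cu\|A\|$:*

(a) *solving a system with $A$, provided that $N^cu\|A\|\|A^{-1}\|<1$;*

(b) *computing $n_-(A+\Delta)$ for some symmetric $\Delta$, provided that $A$ is symmetric.*

*Proof.* For (a), use Householder QR factorization in postorder. At node $t$, stack block row $t$ with the rows left by its children. These rows involve only the block columns of the children, of $t$, and of the parent. Triangularize in that order. The rows with pivots in the children's columns are final, and the remaining triangle is passed upward. The total cost is $O(F)$, and the usual backward error bound applies.

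For (b), again proceed in postorder. Let $\Theta_t$ be the current principal block on the unknowns of $t$ and those retained by its children. It is coupled only to the block of the parent $p$. Diagonalize $\Theta_t$ orthogonally, and move any eigenvalue of magnitude less than $u\|A\|_F$ to that magnitude.

Treat the positive and negative eigenvalues separately. If $\Lambda$ is one of these two groups, choose an orthogonal $Q$ so that only its last $5k_p$ coordinates, or fewer, are coupled to the parent. Compute the triangular factor

$$\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix}$$

in the QR factorization of $|\Lambda|^{1/2}Q$. Eliminate the uncoupled coordinates, whose pivot $\pm R_{11}^TR_{11}$ is definite and has known sign. Retain the others, whose Schur complement is $\pm R_{22}^TR_{22}$. At the root, all remaining signs are counted.

Each $\Theta_t$ has order $O(k_t)$, so the cost is $O(F)$. The retained block has norm at most $\|\Theta_t\|$, and couplings are changed only orthogonally. Hence, apart from rounding,

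$$\|\Theta_t\|\le\max_c\|\Theta_c\|+2\|A\|\le2\tau\|A\|.$$

Each local error is therefore at most $u\|A\|$ times a polynomial in $N$, and these errors add as in Lemma 4.2. □

## 5. Theoretical discussion

We return to the original system, including its nonstiff rows. If the stiff rows are independent, put $\omega=1$. Otherwise put $\omega=1/w^*$, where $w^*$ is the least $w$ for which the rows with $w_i\le w$ are dependent. Equivalently, $w^*=\min_{j\in\mathcal D}w_j$.

### *5.1. Accuracy of the inertia and the step*

**Theorem 5.1.** *There is an absolute constant $c$ with the following property. Let (1.1) be normalized, let a tree decomposition be given as in Section 1.4, and suppose that*

$$\delta=(N\chi)^cu<1.$$

*The deterministic method of Section 4 uses $O(F)$ floating-point operations and $O(\sum_tk_t^2)$ storage, and its results satisfy the following bounds.*

(a) *It returns an integer $\nu$ such that $n_-(S+\delta I)\le\nu\le n_-(S-\delta I)$. In particular, $\operatorname{In}(K)=(n-\nu,m+\nu,0)$ if $S$ has no eigenvalue in $[-\delta,\delta]$.*

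(b) *If $S$ is nonsingular and $\delta\kappa<1$, where $\kappa=1+\|S^{-1}\|$, then*

$$\|\hat x-x\|\le\delta\kappa\big(\|x\|+\|g\|+\|b\|\big),\qquad\|\hat y-y\|\le\delta\kappa\big(\|x\|+\|g\|+\omega\|b\|\big).$$

*Proof.* Eliminating the nonstiff rows introduces errors $\lesssim u$ in $H$ and $\lesssim u(\|g\|+\|b\|)$ in $g$. Recovering their multipliers preserves bounds of the stated form. We may therefore assume that all rows are stiff. The work and storage bounds follow from the constructions in Lemmas 4.2 and 4.3.

For (a), apply Lemma 4.3(b) to the computed $A_{1/2}$ and subtract $m+q$. This gives

$$\nu=n_-(A_{1/2}+\Delta)-m-q,\qquad\|\Delta\|\lesssim u.$$

Let $A(\sigma)$ be $A_{1/2}$ with $\sigma$ added to the diagonal elements of the free $x$-unknowns. This is a matrix (3.4) for $H+\sigma I$. There is a $\sigma\in[0,\delta]$ at distance at least $\delta/(2n+2)$ from every eigenvalue of $-S$. For this $\sigma$, Theorem 3.1 gives $\|A(\sigma)^{-1}\|\lesssim1/\delta$. If $c$ is large enough, adding $\Delta$ does not change the inertia of $A(\sigma)$. Since $A(\sigma)\succeq A_{1/2}$,

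$$\nu\ge n_-(A(\sigma)+\Delta)-m-q=n_-(S+\sigma I)\ge n_-(S+\delta I).$$

The other inequality follows in the same way with $\sigma\in[-\delta,0]$.

For (b), solve with $A_0$ and $A_1$, using the right-hand sides $r_0$ and $r_1$ of (3.2). Put $\beta_s=\|g\|+\omega^s\|b\|$. Then $\|r_s\|\lesssim\beta_s$, and $r_s$ is computed with error $\lesssim u\beta_s$. By Lemma 3.1 and Theorem 3.1, the exact solution of the sparse system has norm $\lesssim\|x\|+\beta_s$, and $\|A_s^{-1}\|\lesssim\kappa$.

The errors in forming and factorizing $A_s$ total $\lesssim u$. For large enough $c$, their product with $\|A_s^{-1}\|$ is less than $\frac12$. The computed solution therefore has error $\lesssim u\kappa(\|x\|+\beta_s)$. For $s=0$, its free part contains $\hat x$. For $s=1$, equation (3.1) shows that $y$ consists of the vectors $\varphi_{t,0}(\xi_t)$. These are linear functions of the solution whose coefficients are $\lesssim1$ and are known with error $\lesssim u$. □

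The factor $\omega$ reflects the true sensitivity of $y$ to $b$. Let $j$ be the first index in $\mathcal D$, let $z^T$ be row $j$ of $L$, and take $g=0$ and $b=z$. Since $J^Tz=0$, we have $|z^TWy|=\|z\|^2$. Also $\|Wz\|\le w_j\|z\|$, and so $\|y\|\ge\omega\|b\|$. The factor can be avoided when $b$ is supplied in the form $Wv$, as it is in [11]. In that case $(x,y+v)$ solves (1.1) with right-hand side $(g+J^Tv,0)$.

The proofs allow errors of order $u$ in the stored nonzeros of $H$ and $J$. A dependency that has been destroyed by rounding the data is therefore still treated correctly. They also allow $\|H\|\le4$, and we take $c$ large enough to cover this case.

### *5.2. Weighted least squares and eigenvalues*

In the next two results, the rows of $J$ have norm at most one and $\delta_J=(N\chi(J))^cu$.

**Corollary 5.1.** *Suppose that $J$ has full column rank and $2\chi(J)^2\delta_J<1$. For every positive diagonal $W$, the minimizer $x$ of $\|W^{-1/2}(Jx-b)\|$ is computed in $O(F)$ operations with*

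$$\|\hat x-x\|\le4\chi(J)^3\delta_J\|b\|.$$

*Proof.* Take $H=0$ and $g=0$, and scale $W$ by a power of the radix so that $W\preceq I$. Then $S\succeq J^TJ$, so $\kappa\le2\chi(J)^2$. The proof of Lemma 1.1(b) gives $\|x\|\le\chi(J)\|b\|$. Now apply Theorem 5.1(b). □

**Corollary 5.2.** *Suppose that $\delta_J<1$. Let $H$ be any symmetric matrix with the given pattern, let $\sigma$ be real, and let $h\ge\|H\|+|\sigma|$ be a power of the radix. In $O(F)$ operations one obtains an integer between $n_-(S-(\sigma-\delta_Jh)I)$ and $n_-(S-(\sigma+\delta_Jh)I)$.*

*Proof.* Apply Theorem 5.1(a) to $(H-\sigma I)/h$ and $hW$. □

In particular, bisection finds each nonzero eigenvalue of $J^TW^{-1}J$ with *relative* error $O(\delta_J)$, for small $\delta_J$ and any weights.

### *5.3. Negative curvature and the hard case*

The trust-region subproblem also requires an approximate eigenvector for $\lambda_{\min}(S)$, to serve as a direction of negative curvature or an approximate null vector. The null vector in [11] comes from a condition estimator with no guarantee. Diagonal modifications of $H$ give a guaranteed alternative, and all of them share the same factors $L_t$.

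**Corollary 5.3.** *Under the assumptions of Theorem 5.1, suppose that $\lambda_{\min}(S)\le1$ and $16n\delta\le\varepsilon\le1/(8\sqrt n)$. In $O(F\log(1/u))$ operations one can compute a vector $\hat z$ such that, for some $z\ne0$,*

$$\|\hat z-z\|\le\frac{4\delta}{\varepsilon}\|z\|\quad\text{and}\quad z^TSz\le\big(\lambda_{\min}(S)+8\sqrt n\,\varepsilon\big)\|z\|^2.$$

*Proof.* Bisection on $[-1,1]$ with Theorem 5.1(a) gives a number $\hat\lambda$ within $2\delta$ of $\lambda_{\min}(S)$. For $0\le j\le n$, put

$$S_j=S-(\hat\lambda-3\varepsilon)I-\varepsilon\sum_{i\le j}e_ie_i^T,\qquad\lambda_j=\lambda_{\min}(S_j),\qquad\theta_j=\frac{11\varepsilon}{4}-\frac{j\varepsilon}{2n}.$$

Then $|\lambda_0-3\varepsilon|\le2\delta$, $\lambda_n=\lambda_0-\varepsilon$, and $\varepsilon\le\lambda_j\le4\varepsilon$ for all $j$. The count returned for $S_j-\theta_jI$ is zero when $j=0$ and positive when $j=n$. Bisection on $j$ finds an index whose count is positive while that of $j-1$ is zero. Hence

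$$\lambda_{j-1}-\lambda_j\ge\frac{\varepsilon}{2n}-2\delta\ge\frac{\varepsilon}{4n}.$$

If $v$ is a unit eigenvector for $\lambda_j$, then $\lambda_{j-1}\le\lambda_j+\varepsilon v_j^2$, so that $v_j^2\ge1/(4n)$. The vector $z=S_j^{-1}e_j$ therefore satisfies $\|z\|\ge|v_j|/\lambda_j\ge1/(8\sqrt n\,\varepsilon)\ge1$. It follows that $z^TS_jz=z_j\le8\sqrt n\,\varepsilon\|z\|^2$. Since $S\preceq S_j+\lambda_{\min}(S)I$, this gives the curvature bound. Theorem 5.1(b), with $\kappa\le2/\varepsilon$, gives the error bound. □

## 6. Summary

The ill-conditioning that the diagonal $W$ causes in a primal-dual system can be removed by a transformation that preserves the tree structure of the problem. When $(N\chi)^cu<1$, the transformation can be computed in working precision. It gives the inertia unless the condensed matrix is nearly singular, together with a primal step whose accuracy does not depend on the spread of the weights. The cost has the order of a band or nested-dissection Cholesky factorization.

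The result has several limitations. The exponent $c$ has not been optimized, and no numerical experiments are reported. As with earlier weight-independent bounds, nothing is claimed when $\chi$ is very large, which happens when some stiff rows are nearly but not exactly dependent. Finally, each row of $J$ must fit in one node of the decomposition, so the cost reflects the pattern of $H+J^TJ$ and is affected by dense rows.
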